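# MINIMAX ESTIMATION OF THE INDEX MATRIX IN FIXED-RANK FUNCTIONAL FACTOR REGRESSION WITH A DIVERGING NUMBER OF SEPARATED COMPONENTS

Claude

*Autonomous unpublished manuscript*

The functional factor regression model of Wen et al. (2025a) compresses functional and scalar covariates into $q$ factors and explains a response by $d$ unknown functions of linear indices of these factors. The index matrix has rank $r$ and at most $s$ nonzero columns. We study its estimation when $r\ge2$ is fixed and $d,s,q$ may diverge. We assume separated, well-conditioned indices, $\beta$-smooth components ($\beta\ge2$) that stay away from low-degree polynomials, and sub-Gaussian errors. The factor law is unknown, but its low-dimensional projections have densities bounded above and below near the origin. Under explicit growth conditions, and with the structural parameters known, an exhaustive-search estimator attains the minimax rate for a truncated angular loss, up to a feature extraction term and at most one logarithm. The rate is exact for evenly spread indices with signals of the largest possible order, provided that $\beta\ge r$, $s\log q=O(d)$, the features are root-$n$ accurate and the regression function is $O(\sqrt d)$-Lipschitz. In that case, all but a vanishing fraction of the indices can be resolved if and only if $d=o(n^{2(r-1)/(4\beta+1)})$, and the squared loss per index then has minimax order
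$$d^{(2\beta-2)/(r-1)}/n+d^{(4\beta-1)/(r-1)}/n^2 .$$

*Keywords and phrases:* Factor regression, additive multiple-index model, low rank, minimax rate, selection consistency.

## 1. Introduction.

Cohort studies now record hundreds of thousands of genotypes together with many growth curves. To relate such data to cholesterol levels, Wen et al. (2025a) introduced the functional factor regression model (FFRM). Factors are extracted separately from the two kinds of covariates, and the response is a sum of $d$ unknown functions of indices of the factors. The effects reported for individual covariates are computed from the index matrix $\Omega$, so the scientific conclusions depend on how accurately $\Omega$ is estimated.

Wen et al. (2025a) report estimation and selection consistency, a convergence rate and asymptotic normality for a penalized sieve likelihood estimator, assuming a smooth error density. Their model has two distinctive features: $d$ may diverge, and the rank $r$ of $\Omega$ is smaller than $d$. The indices are then linearly dependent, and they crowd together as $d$ grows. This raises two questions. What is the best possible rate for $\Omega$, and how many indices can be recovered from $n$ subjects?

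Classical projection pursuit theory treats a fixed number of components (Hall, 1989; Chen, 1991), and Yuan (2011) studies identifiability. Fornasier et al. (2021) recover linearly independent directions from queries or from a design with known density. Balasubramanian et al. (2018) allow more indices than dimensions, for Gaussian covariates and nearly orthogonal indices. Oko et al. (2024) treat polynomial components in a similar geometry. Near orthogonality is impossible when $r$ is fixed and $d$ diverges. In fixed dimension, Liu et al. (2026) relate separation to the conditioning of shallow networks whose activation is known. For regression on estimated factors, Fan and Gu (2024) and Bing et al. (2025) give minimax results for prediction. We know of no earlier minimax rate for a diverging number of indices of fixed rank with unknown components.

We answer both questions under Conditions (C1)–(C5) below. Theorem 1 gives a rate and selection consistency under explicit growth conditions. The sieve size does not enter its variance term, and the errors need not have a density or a common law. Theorem 2 shows that the variance term is optimal up to at most one logarithm. Corollary 2 gives a setting in which the bounds match exactly, and finds the largest order of $d$ that permits recovery there.

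The formal statements of Wen et al. (2025a) are in a supplement whose theory section we could not consult. We therefore do not claim that their conditions imply ours. The comparison rests on Theorem 2, which applies to every estimator, including theirs.

Several ideas are borrowed. Estimation by pairwise tests is due to Le Cam (1973) and Birgé (2006). Ridge polynomial expansions on a ball come from Logan and Shepp (1975) and Petrushev (1998). Lemma 1 is a spherical analogue of bounds for clustered Fourier nodes (Kunis and Nagel, 2020), and Lemma 2 uses a translation argument found in Avron et al. (2019). Sample splitting for quadratic functionals and mixture lower bounds are also classical (Bickel and Ritov, 1988; Ingster and Suslina, 2003). Our contribution is a pairwise test whose noise shrinks with the distance between the two candidates under an unknown design, together with a matching lower bound.

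Section 2 describes the model, Section 3 the estimator and Section 4 the results. Section 5 discusses their scope. All proofs are in the Supplementary Material that follows.

## 2. Model.

The scalar covariates $Z_i$, the functional covariates $X_i(t)$ and the response $Y_i$ satisfy
$$Z_i=\Lambda F_i+\mathbf e_i,\qquad X_i(t)=B\Phi^{\mathsf T}(t)\zeta_i+u_i(t),\tag{1}$$
$$Y_i=g(f_i)+\varepsilon_i,\qquad g(x)=\sum_{j=1}^d\psi_j(\omega_j^{\mathsf T}x),\tag{2}$$
for $i=1,\dots,n$, where $f_i=(\zeta_i^{\mathsf T},F_i^{\mathsf T})^{\mathsf T}\in\mathbb R^q$. The unit vectors $\omega_j$ are the rows of $\Omega=UV$. The $r$ rows of $V$ are orthonormal and span a subspace $\mathcal V$, and $V_{[k]}$ is the $k$th column of $V$. Let $\hat f_i$ be features computed from the covariates, and let $\mathcal G$ be the $\sigma$-field generated by all factors and covariates.

Write $P_W$ for the orthogonal projection onto a subspace $W$, and $\rho(a,b)=\arccos|a^{\mathsf T}b|$ for the angle between the lines of two unit vectors. The numbers $r\ge2$, $\beta\ge2$ and $L,\sigma,c_0,C_0>0$ are fixed. The numbers $d\ge r$, $q\ge2r$, $r<s\le q$, $\Delta\in(0,1]$ and $\nu>0$ may depend on $n$, as may the true parameters. Put
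$$T=\lceil A/\Delta\rceil,\qquad J=\lceil A'\nu^{-1/(\beta-1)}\rceil .$$
The constants $A=A(r)\ge16$ and $A'=A'(r,\beta,L)\ge1$ are fixed in Lemma 1 and in (S5).

**(C1)** The $f_i$ are i.i.d., and $E(a^{\mathsf T}f_i)^2\le C_0$ for all unit vectors $a$. For each subspace $W$ of dimension $r$ or $2r$, the vector $P_Wf_i$ has a density between $c_0$ and $C_0$ on the centered ball of radius 3 in $W$.

**(C2)** $\sup_{|a|=1}n^{-1}\sum_i\{a^{\mathsf T}(\hat f_i-f_i)\}^2=O_p(e_n^2)$.

**(C3)** Given $\mathcal G$, the $\varepsilon_i$ are independent and $E(e^{t\varepsilon_i}\mid\mathcal G)\le e^{\sigma^2t^2/2}$ for all real $t$.

**(C4)** The matrix $\Omega$ has rank $r$ and at most $s$ nonzero columns. Its $r$th singular value is at least $(c_0d)^{1/2}$, and $\rho(\omega_j,\omega_l)\ge\Delta$ for $j\ne l$.

**(C5)** Each $\psi_j$ is $L$-Lipschitz on $\mathbb R$, has Sobolev norm $\|\psi_j\|_{H^\beta[-4,4]}\le L$, and satisfies
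$$\inf_{\deg P\le T}\|\psi_j'-P\|_{L^2[-1/2,1/2]}\ge\nu ,$$
where the infimum is over polynomials.

Let $L_g\le dL$ be a Lipschitz constant of $g$. Condition (C1) holds for centered Gaussian factors whose covariance eigenvalues are bounded above and below. It requires neither a smooth density nor linear conditional means. A volume comparison and (S4)–(S5) show that (C4)–(C5) force
$$\Delta\le Cd^{-1/(r-1)},\qquad \nu\le C\Delta^{\beta-1},\qquad J>T,\qquad \nu\asymp J^{1-\beta}.\tag{3}$$

Indices are defined only up to order and sign. We use the loss
$$\ell^2(\Omega,\Omega')=\min_{\pi}\sum_{j=1}^d\min\{\rho(\omega_j,\omega'_{\pi(j)}),\,J^{-1}\}^2 ,$$
where $\pi$ ranges over permutations. The function $\ell$ satisfies the triangle inequality. When $\ell<1/J$, it is equivalent to the Frobenius distance after aligning the rows.

*Remark 1.* Some condition like the last part of (C5) is needed. If $r=2$ and $k\le d-2$, the $k$th powers of $d-1$ pairwise nonparallel linear forms span all homogeneous polynomials of degree $k$, by the Vandermonde determinant. A polynomial component of degree at most $d-2$ can thus be absorbed by the others, and its direction is not identified without further restrictions. This applies to the quadratic component in Example 1 of Wen et al. (2025a), where $(d,r)=(4,2)$.

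## 3. Estimation Procedure.

### 3.1. Extraction of features.

Any unsupervised method may be used, including the closed-form estimators of Wen et al. (2025a). The $\hat f_i$ may depend on the covariates of all subjects, and they enter the theory only through (C2). For orientation, principal components of $m$ scalar covariates recover a fixed number of strong factors, up to an invertible linear map, with mean squared error $O_p(n^{-1}+m^{-1})$ (Bai and Ng, 2002).

### 3.2. Candidates and sieve fits.

We treat $d,r,s,\Delta,\nu,\beta,L$ as known. Set
$$\delta^2=\frac1{n\nu^2}+\frac{J^3}{n^2\nu^4},\qquad h=\delta\,(T/J)^{\beta-1},\qquad \eta=\delta J^{1-\beta}/d .$$
For each set of $s$ coordinates, choose a maximal $\eta$-separated family of $r$-dimensional subspaces supported on it, for the distance $\|P_{\mathcal V}-P_{\mathcal V'}\|_{op}$. In each subspace, choose a maximal $h$-separated family of lines. A *candidate* is one of these subspaces together with a set of $d$ of its chosen lines whose pairwise angles are at least $\Delta/2$. We denote a candidate by its matrix.

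Fix an integer $\tau\ge J$. For a candidate $\Omega'$ with subspace $\mathcal V'$, let $\mathscr F_{\Omega'}$ be the span of the polynomials of degree at most $T$ in $P_{\mathcal V'}x$ and the univariate polynomials of degree at most $\tau$ in each $\omega_j'^{\mathsf T}x$. Its dimension is $O(D)$, where $D=T^r+d\tau$.

For each unordered pair of candidates $\{\Omega',\Omega''\}$, fix a $2r$-dimensional subspace $W$ containing both of their subspaces. Let $B_t$ be its centered ball of radius $t$. On $W$ define
$$v(x)=n^{-2(|x|-1)_+},\qquad w(x)=\{v(x)-n^{-2}\}_+ ,$$
so that $w$ vanishes outside $B_2$. Split the subjects into two fixed halves $I_1,I_2$. For $a=1,2$, compute
$$\hat g_a=\operatorname*{argmin}_{\phi\in\mathscr F_{\Omega'}+\mathscr F_{\Omega''}}\ \frac1{|I_a|}\sum_{i\in I_a}w^2(P_W\hat f_i)\{Y_i-\phi(\hat f_i)\}^2+n^{-4}\int_{B_3}\phi^2 .\tag{4}$$

### 3.3. Comparison of candidates and selection of factors.

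Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of the uniform probability measure on $B_1$. Let $G_k$ be the orthonormal polynomials for the probability density proportional to $(1-t^2)^{r-1/2}$ on $[-1,1]$, and put $G_{k,a}(x)=G_k(a^{\mathsf T}x)$. Let $\Pi_{\Omega'}$ be the orthogonal projection onto the span of $\{G_{k,\omega_j'}:T<k\le J,\ j\le d\}$. Define
$$S(\Omega',\Omega'')=\langle\hat g_1,(\Pi_{\Omega'}-\Pi_{\Omega''})\hat g_2\rangle=-S(\Omega'',\Omega').$$
This statistic discards the low degrees, at which different indices may be confounded. The estimator $\hat\Omega$, with subspace $\hat{\mathcal V}$, is a candidate minimizing
$$\operatorname{crit}(\Omega')=\max\{\ell(\Omega',\Omega''):S(\Omega',\Omega'')\le0\}.$$
Given a threshold $\lambda$, we select factor $k$ if the $k$th column of $P_{\hat{\mathcal V}}$ has norm above $\lambda$.

## 4. Theoretical Properties.

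Put $\kappa=Jd^{-1/(r-1)}$ and
$$H=(d+s)\log(e+\kappa)+s\log q,\qquad \epsilon_n^2=H\delta^2+\frac{d\tau^{-2\beta}+L_g^2e_n^2}{\nu^2}.$$

**Theorem 1 (Convergence rate and selection consistency).** *Assume (C1)–(C5), $J\delta\to0$, $\tau\ge J$ and*
$$D\Big(\frac{d+s\log q}{n}+\tau^2e_n^2\Big)\log^{2r+2}n\to0 .\tag{5}$$

*(i) We have $\ell(\hat\Omega,\Omega)=O_p(\epsilon_n)$.*

*(ii) If $J\epsilon_n\to0$, then $\|\hat\Omega-\Omega\|_F=O_p(\epsilon_n)$ after reordering the rows and changing their signs.*

*(iii) If $J\epsilon_n=o(\sqrt d)$, then $\|P_{\hat{\mathcal V}}-P_{\mathcal V}\|_{op}=O_p(\epsilon_n/\sqrt d)$. If also $\epsilon_n/\sqrt d=o(\lambda)$ and every nonzero $V_{[k]}$ has norm at least $2\lambda$, then the selected factors are exactly the nonzero columns of $\Omega$ with probability tending to one.*

**Theorem 2 (Lower bound).** *Let $f_i\sim N(0,\Sigma)$, with the eigenvalues of $\Sigma$ in a fixed compact subset of $(0,\infty)$. Let the $\varepsilon_i$ be i.i.d. $N(0,\sigma^2)$ and independent of $\mathcal G$. There are constants $c,c_1>0$ with the following property. If $c_0\le c_1$, $\Delta\le c_1d^{-1/(r-1)}$ and $\nu\le c_1\Delta^{\beta-1}$, then every estimator $\tilde\Omega$, even one that observes the $f_i$, satisfies*
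$$\sup P\Big[\ell^2(\tilde\Omega,\Omega)\ge c\min\Big\{\Big(d+s\log\frac{eq}s\Big)\delta^2,\ \frac d{J^2}\Big\}\Big]\ge\frac14 .$$
*The supremum is over the parameters satisfying (C4)–(C5). If $\beta\ge r$, it may be further restricted to $L_g\le L\sqrt d$.*

By (3), the restrictions on $\Delta$ and $\nu$ in Theorem 2 concern only constants. If $\tau\ge n^{1/(2\beta)}$, the approximation term in $\epsilon_n^2$ is absorbed by $H\delta^2$. Under (5), $H$ exceeds $d+s\log(eq/s)$ by a factor $O(\log n)$. This factor is bounded when $\kappa=O(1)$ and $s\le q^{1-c}$ for a fixed $c>0$.

**Corollary 1 (Fixed number of components).** *Assume (C1)–(C5) with $d,\Delta,\nu$ fixed. Put $b_n^2=s\log q/n+e_n^2$ and suppose that $b_n\log^{4r+4}n\to0$. With $\tau=\lceil b_n^{-1/\beta}\rceil$ and aligned rows, $\|\hat\Omega-\Omega\|_F=O_p(b_n)$.*

For fixed $d$, the unknown components therefore leave no nonparametric term in the rate, even when $d>r$.

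**Corollary 2 (Diverging number of components).** *Consider (C1)–(C5) with $c_0$ small enough and $C_0$ large enough. Suppose that*
$$\beta\ge r,\quad \Delta=c_1d^{-1/(r-1)},\quad \nu=c_1\Delta^{\beta-1},\quad L_g\le L\sqrt d,\quad s\log q=O(d),\quad e_n=O(n^{-1/2}).$$
*An estimator with $\ell^2/d=o_p(\Delta^2)$ along every sequence of such models exists if and only if*
$$d=o\big(n^{2(r-1)/(4\beta+1)}\big).\tag{6}$$
*Under (6), the minimax rate in probability of $\ell^2/d$ is*
$$\frac{d^{(2\beta-2)/(r-1)}}{n}+\frac{d^{(4\beta-1)/(r-1)}}{n^2},\tag{7}$$
*and $\hat\Omega$ attains it with $\tau=\lceil n^{1/(2\beta)}\rceil$.*

*Remark 2.* In Corollary 2, $\ell^2/d=o_p(\Delta^2)$ means that all but a vanishing fraction of the indices are located to within a vanishing fraction of their spacing. The second term of (7) dominates once $d\gg n^{(r-1)/(2\beta+1)}$. For $r=\beta=2$, the rate is $d^2/n+d^7/n^2$. It changes form at $d\asymp n^{1/5}$, and recovery ends at $d\asymp n^{2/9}$.

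## 5. Discussion.

Under our conditions, adding components to the FFRM at fixed rank costs more than the number of added parameters suggests. In Corollary 2, the squared error of each index grows polynomially with $d$, and no method resolves the indices beyond (6). Theorem 1 reaches this limit without knowing the factor law or the error law.

The results concern the rate for $\Omega$ and the selection of factors. We do not derive a limit distribution or estimate the $\psi_j$. When $d>r$, the $\psi_j$ are not identified without further normalization, because linear terms can be moved among them. The feature error $e_n$ is an input to the theory, and we do not claim that its contribution is optimal. The estimator needs an exhaustive search and known structural parameters. Adaptive and computationally efficient versions, and the case of diverging $r$, are left open.

## SUPPLEMENTARY MATERIAL

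### S1: Notations and polynomial facts

The constants $c,C$ depend only on fixed quantities and may change from line to line. Put $R_k=G_k/G_k(1)$.

The uniform law on $B_1$ is the projection of the uniform law on the sphere $S^{2r+1}$, on which $G_{k,a}$ is a normalized zonal harmonic. For unit vectors $a,b\in W$, the addition formula (Dai and Xu, 2013, Chapter 1) gives
$$\langle G_{k,a},G_{l,b}\rangle=1_{\{k=l\}}R_k(a^{\mathsf T}b).\tag{S1}$$
Theorem 7.32.2 of Szegő (1975) and the derivative formula for Jacobi polynomials give
$$|R_k^{(i)}(\pm\cos\theta)|\le Ck^{2i}(k\theta)^{-r-i},\qquad i=0,1,2,\quad 1/k\le\theta\le\pi/2 .\tag{S2}$$
We also have, for $k\ge1$ and $0\le\theta\le\pi/2$,
$$1-R_k(\cos\theta)\le Ck^2\theta^2,\qquad 1-R_k^2(\cos\theta)\asymp\min(1,k^2\theta^2).\tag{S3}$$

To prove (S3), put $y(\theta)=R_k(\cos\theta)$ and $\bar k^2=k(k+2r)$. The Gegenbauer equation reads $(y'\sin^{2r}\theta)'=-\bar k^2y\sin^{2r}\theta$. Hence $y^2+y'^2/\bar k^2$ starts at 1 and has derivative $-4r\cot\theta\,y'^2/\bar k^2\le0$. Thus $|y|\le1$ and $|y'|\le\bar k$, so $y\ge1/2$ on $[0,1/(2\bar k)]$. Integrating the equation gives $|y'|\le\bar k^2\theta$ on $[0,\pi/2]$, and $|y'|\ge c\bar k^2\theta$ on $[0,1/(2\bar k)]$. The first bound gives the upper estimates. The second, inserted in $1-y^2(\theta)\ge\int_0^\theta4r\cot u\,y'(u)^2\bar k^{-2}\,du$, gives the lower estimate.

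Expand $\psi_j(t)=\sum_k\theta_{jk}G_k(t)$ on $[-1,1]$ and $\psi_j(t)=\sum_k\vartheta_{jk}G_k(t/4)$ on $[-4,4]$. Polynomials of degree $l\ge1$ approximate an $H^\beta$ ball in $L^2$ to within $Cl^{-\beta}$ (Canuto and Quarteroni, 1982). Since our weight is bounded, this and dyadic summation give
$$\sum_{k>l}\theta_{jk}^2\le Cl^{-2\beta},\qquad\sum_{k>l}k^2\theta_{jk}^2\le Cl^{2-2\beta},\tag{S4}$$
and the same bounds hold for $\vartheta_{jk}$.

The derivatives $G_k'$, $k\ge1$, form a complete orthogonal system for our weight multiplied by $1-t^2$, with squared norms $k(k+2r)$. Parseval's identity and (C5) then give $\sum_{k>T}k^2\theta_{jk}^2\ge c\nu^2$. By (S4), for $A'$ large enough,
$$\sum_{T<k\le J}k^2\theta_{jk}^2\ge c\nu^2 .\tag{S5}$$

Finally, let $(a_j)$ and $(b_j)$ be two $\Delta/2$-separated lists of $d$ lines, and put $\rho_j=\min_l\rho(a_j,b_l)$. Since $1/J\le\Delta/16$, the pairs at angle below $1/J$ form a partial matching. Therefore
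$$\ell^2\big((a_j),(b_j)\big)=\sum_j\min(\rho_j,1/J)^2 .\tag{S6}$$

### S2: Lemmas

**Lemma 1.** *Let $(a_j)$ and $(b_j)$ be as in (S6), each list lying in some $r$-dimensional subspace of $W$. If $A=A(r)$ is large enough, the following hold for all $k>T$ and all real $t_1,\dots,t_d$.*

*(a) The Gram matrix of $(G_{k,a_j})_j$ has its spectrum in $[1/2,3/2]$.*

*(b) The squared distance from $\sum_jt_jG_{k,a_j}$ to the span of $(G_{k,b_l})_l$ is of order $\sum_jt_j^2\min(1,k^2\rho_j^2)$.*

*(c) If $\rho(a_j,b_j)\le\Delta/8$ and $a_j^{\mathsf T}b_j>0$ for all $j$, then $\|\sum_jt_j(G_{k,a_j}-G_{k,b_j})\|^2\le C\sum_jt_j^2k^2\rho_j^2$.*

*Proof.* The constants in this proof depend only on $r$. If $\rho_j\le\Delta/8$, pair $a_j$ with its nearest $b=b_l$, signed so that $a_j^{\mathsf T}b>0$, and join them by the shorter great-circle arc. Distinct $j$ have distinct partners. Call each such arc, and each unpaired point of either list, a *group*. Points in different groups are at angle at least $\Delta/8$.

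For a paired $a_j$, put
$$\gamma_j=\{1-R_k^2(\cos\rho_j)\}^{1/2},\qquad E_j=\{G_{k,a_j}-R_k(\cos\rho_j)G_{k,b}\}/\gamma_j ,$$
and omit $E_j$ if $\rho_j=0$. For an unpaired $a_j$, put $\gamma_j=1$ and $E_j=G_{k,a_j}$. By (S3), $\gamma_j\asymp\min(1,k\rho_j)$ in all cases. The system $\{G_{k,b_l}\}\cup\{E_j\}$ is orthonormal within each group.

Each member of the system is an integral, against a signed measure of mass at most $C$, of the functions $G_{k,a}$ and $k^{-1}\partial G_{k,a}$. Here $a$ ranges over the member's group and $\partial$ is the derivative along the arc. This is immediate except for $E_j$ with $k\rho_j<1$. In that case write
$$\gamma_jE_j=(G_{k,a_j}-G_{k,b})+\{1-R_k(\cos\rho_j)\}G_{k,b},$$
express the first difference as an integral over the arc, and use (S3).

Let $a,b$ lie in different groups, with $\theta=\rho(a,b)$ and unit tangents $\dot a,\dot b$. By (S1), up to exchanging $a$ and $b$, the inner products of the corresponding functions are
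$$R_k,\qquad k^{-1}R_k'\,\dot a^{\mathsf T}b,\qquad k^{-2}\{R_k''\,(\dot a^{\mathsf T}b)(a^{\mathsf T}\dot b)+R_k'\,\dot a^{\mathsf T}\dot b\},$$
with the polynomials evaluated at $a^{\mathsf T}b$. We have $|\dot a^{\mathsf T}b|,|a^{\mathsf T}\dot b|\le\theta$ and $k\theta\ge1$. So (S2) bounds each inner product by $C(k\theta)^{-r}$.

By volume comparison in the two subspaces, at most $C2^{l(r-1)}$ groups come within angle $2^l\Delta$ of a given group, for $l\ge0$. The absolute off-diagonal row sums of the Gram matrix of the system are therefore at most
$$C(k\Delta)^{-r}\sum_{l\ge0}2^{-l}\le CA^{-r}\le1/2$$
for large $A$. Its spectrum thus lies in $[1/2,3/2]$.

Taking the two lists equal gives (a). Modulo the span of the $G_{k,b_l}$, the sum in (b) equals $\sum_jt_j\gamma_jE_j$, which gives (b). For (c), use $G_{k,a_j}-G_{k,b_j}=\gamma_jE_j-\{1-R_k(\cos\rho_j)\}G_{k,b_j}$. The squares of the two coefficients sum to $2\{1-R_k(\cos\rho_j)\}\le Ck^2\rho_j^2$. ∎

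**Lemma 2.** *Let $\mathscr F$ be a translation-invariant linear space of polynomials on $W$, of degree at most $k\ge1$ and dimension at most $N$. For $\phi\in\mathscr F$, $y\in W$ and $u>0$,*
$$\phi(y)^2+(u/k)^2|\nabla\phi(y)|^2\le CNu^{-2r}\int_{|x-y|\le u}\phi^2 .$$

*Proof.* The squares of an orthonormal basis of $\mathscr F$ in $L^2(B_{u/4},dx)$ have total integral at most $N$. So their sum is at most $CNu^{-2r}$ at some $x_0\in B_{u/4}$. Apply the Cauchy–Schwarz inequality at $x_0$ to $\phi(\cdot+y-x_0)\in\mathscr F$. This gives $\phi(y)^2\le CNu^{-2r}\int_{|x-y|\le u/2}\phi^2$ for every $y$. Bernstein's inequality on segments centered at $y$ gives $|\nabla\phi(y)|\le(2k/u)\sup_{|x-y|\le u/2}|\phi(x)|$. Combining the two bounds proves the lemma. ∎

In Lemmas 3–5, the assumptions of Theorem 1 hold and $n$ is large. We first construct a nonrandom candidate close to the truth. Choose a subspace $\mathcal V^*$ from Section 3.2 with $\|P_{\mathcal V^*}-P_{\mathcal V}\|_{op}\le\eta$. Rotation through the principal angles gives an orthogonal matrix $O$ with $O\mathcal V=\mathcal V^*$ and $\|O-I\|_{op}\le2\eta$. Put
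$$\omega_j^\circ=O\omega_j,\qquad g^\circ(x)=g(O^{\mathsf T}x)=\sum_j\psi_j(\omega_j^{\circ\mathsf T}x).$$
Let $\omega_j^*$ be a chosen line of $\mathcal V^*$ within angle $h$ of $\omega_j^\circ$, with matching sign. Since $h\le\delta=o(\Delta)$, these lines form a candidate $\Omega^*$. Its $r$th singular value is at least $c\sqrt d$, and
$$\ell(\Omega^*,\Omega)\le C\sqrt d\,\delta .\tag{S7}$$
Put $a_n=\sqrt d\,(\nu\delta+\tau^{-\beta})$. Note that $T^{1-\beta}h\le\nu\delta$ and $L_g\eta\le L\nu\delta$.

**Lemma 3.** *There is a nonrandom $g^\sharp\in\mathscr F_{\Omega^*}$ such that $\|g^\circ-g^\sharp\|_{L^2(B_4)}\le Ca_n$ for every $2r$-dimensional $W\supset\mathcal V^*$, and*
$$\frac1n\sum_i1\{|P_{\mathcal V^*}\hat f_i|\le2\}\,\{g(f_i)-g^\sharp(\hat f_i)\}^2=O_p(a_n^2+L_g^2e_n^2).$$

*Proof.* Take
$$g^\sharp(x)=\sum_j\sum_{k\le T}\vartheta_{jk}G_{k,\omega_j^\circ}(x/4)+\sum_j\sum_{T<k\le\tau}\vartheta_{jk}G_{k,\omega_j^*}(x/4).$$
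On $B_4$, write $g^\circ-g^\sharp=\sum_{l\ge0}\phi_l$. Here $\phi_0$ collects the terms with $T<k\le\tau$, and $\phi_l$ for $l\ge1$ collects those with $2^{l-1}\tau<k\le2^l\tau$. By (S1), (S4) and Lemma 1(a) and (c),
$$\|\phi_0\|_{L^2(B_4)}\le C\sqrt d\,T^{1-\beta}h,\qquad\|\phi_l\|_{L^2(B_4)}\le C\sqrt d\,(2^l\tau)^{-\beta}\quad(l\ge1).$$
This proves the first claim.

Each $\phi_l$ lies in a translation-invariant space of degree $2^l\tau$ and dimension at most $Cd2^l\tau$. Apply Lemma 2 with $u=1$ and sum over $l$, using $\beta>3/2$. It follows that $g^\circ-g^\sharp$ and its gradient are bounded on $B_3$ by $C\tau\sqrt D\,a_n$.

Let $\chi(x)=\min\{1,(3-|P_{\mathcal V^*}x|)_+\}$. The function $\chi\,(g^\circ-g^\sharp)$ depends only on $P_{\mathcal V^*}x$ and is $C\tau\sqrt D\,a_n$-Lipschitz. Its root mean square over the $f_i$ is $O_p(a_n)$, by (C1) and Markov's inequality. By (C2) and (5), the same holds over the $\hat f_i$.

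It remains to bound $g(f_i)-g^\circ(\hat f_i)$. Its absolute value is at most
$$L_g|P_{\mathcal V}(I-O^{\mathsf T})f_i|+L_g|P_{\mathcal V^*}(\hat f_i-f_i)| .$$
Both projections have rank $r$, so the root mean square is $O_p(L_g\eta+L_ge_n)$ by (C1)–(C2). ∎

**Lemma 4.** *There are an event $\mathcal E\in\mathcal G$ with $P(\mathcal E)\to1$ and a $\mathcal G$-measurable variable $\bar b=O_p(a_n+L_ge_n)$ with the following property. On $\mathcal E$, for every candidate $\Omega'$, the fits (4) for the pair $\{\Omega^*,\Omega'\}$ satisfy*
$$\hat g_a=g^\circ+b_a+\xi_a,\qquad\|b_a\|\le\bar b,\qquad E(e^{\langle\varphi,\xi_a\rangle}\mid\mathcal G)\le e^{C\|\varphi\|^2/n}\quad\text{for all }\varphi\in L^2(B_1).$$
*Here $b_a$ is $\mathcal G$-measurable, and $\xi_1,\xi_2$ are independent given $\mathcal G$.*

*Proof.* The space $\mathscr F=\mathscr F_{\Omega^*}+\mathscr F_{\Omega'}$ is translation invariant. For $\phi\in\mathscr F$, put
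$$N(\phi)^2=\int_{B_3}v^2\phi^2,\qquad Q(\phi)=\frac1{|I_a|}\sum_{i\in I_a}(w\phi)^2(P_W\hat f_i)+n^{-4}\int_{B_3}\phi^2 .$$
Define $Q_0$ like $Q$, with $f_i$ in place of $\hat f_i$. Since $v\le w+n^{-2}$, Condition (C1) gives $EQ_0(\phi)\ge cN(\phi)^2$.

The function $\log v$ is $(2\log n)$-Lipschitz. Lemma 2 with $u=1/\log n$ therefore yields
$$\sup|w\phi|\le C\sqrt D\,(\log n)^rN(\phi),\qquad\operatorname{Lip}(w\phi)\le C\tau\sqrt D\,(\log n)^{r+1}N(\phi).\tag{S8}$$

We use the matrix Chernoff bound (Tropp, 2012). It states that an average of $k$ i.i.d. positive semidefinite matrices of order $p$, with mean $I$ and norm at most $R$, has an eigenvalue below $1/2$ with probability at most $pe^{-k/(8R)}$. In a basis that is orthonormal for $EQ_0$, it shows that $Q_0\ge EQ_0/2$ on $\mathscr F$, except with probability at most $CD\exp\{-cn/(D\log^{2r}n)\}$.

There are at most $q^s(C/\eta)^{rs}(C/h)^{(r-1)d}$ candidates, by the volume bounds in the proof of Lemma 5. Since $d,J\le n$ and $\delta\ge cn^{-1/2}$, the logarithm of this number is at most $C(d+s\log q)\log n$. By (5), the inequality for $Q_0$ holds for all $\Omega'$ with probability tending to one. By (S8), (C2) and (5), also $|Q(\phi)^{1/2}-Q_0(\phi)^{1/2}|\le o_p(1)N(\phi)$, uniformly in $\Omega'$ and $\phi$. Thus, on an event $\mathcal E$ as stated,
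$$Q(\phi)\ge cN(\phi)^2\ge c\|\phi\|^2\qquad\text{for all }\Omega',\ \phi\in\mathscr F\text{ and }a=1,2.\tag{S9}$$

Write $w_i=w(P_W\hat f_i)$, and let $Q(\cdot,\cdot)$ be the bilinear form of $Q$. The normal equations give $\hat g_a=g^\sharp+b+\xi_a$, where for all $\phi\in\mathscr F$,
$$Q(b,\phi)=\frac1{|I_a|}\sum_{i\in I_a}w_i^2\{g(f_i)-g^\sharp(\hat f_i)\}\phi(\hat f_i)-n^{-4}\int_{B_3}g^\sharp\phi,\qquad Q(\xi_a,\phi)=\frac1{|I_a|}\sum_{i\in I_a}w_i^2\varepsilon_i\phi(\hat f_i).$$
Take $\phi=b$ and apply the Cauchy–Schwarz inequality. We have $w_i\le1\{|P_{\mathcal V^*}\hat f_i|\le2\}$ and $n^{-2}\|g^\sharp\|_{L^2(B_3)}\le Cd/n^2\le Ca_n$. Lemma 3 and (S9) then bound the norm of $b_a=g^\sharp-g^\circ+b$ by a variable $\bar b$ of the stated order that does not depend on $\Omega'$.

Given $\varphi$, choose $\tilde\varphi\in\mathscr F$ with $Q(\tilde\varphi,\cdot)=\langle\varphi,\cdot\rangle$ on $\mathscr F$. By (S9), $Q(\tilde\varphi)\le C\|\varphi\|^2$. So $\langle\varphi,\xi_a\rangle=Q(\xi_a,\tilde\varphi)$ is a linear form in $(\varepsilon_i)_{i\in I_a}$ whose squared coefficients sum to at most $C\|\varphi\|^2/n$. Condition (C3) completes the proof. ∎

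**Lemma 5.** *For each fixed $c'>0$ there is $C$ such that $\sum_{\Omega'}\exp\{-2c'\ell^2(\Omega^*,\Omega')/\delta^2\}\le e^{CH}$, where the sum is over all candidates.*

*Proof.* Write $\ell=\ell(\Omega^*,\Omega')$. We use half of the exponent to sum over subspaces and the other half to sum over lines.

*Subspaces.* If $\ell<1/J$, then $\|\Omega^*(I-P_{\mathcal V'})\|_F\le\ell$, so $\|P_{\mathcal V^*}-P_{\mathcal V'}\|_{op}\le C\ell$. Otherwise this operator norm is at most $1\le J\ell$. In both cases it is at most $CJ\ell$.

On each support, at most $(Cu/\eta)^{rs}$ of the chosen subspaces lie within distance $u\ge\eta$ of $\mathcal V^*$. Indeed, after rotation through principal angles they have orthonormal bases that are $\eta/2$-separated and lie in a ball of radius $Cu$ in $\mathbb R^{rs}$. Summing over shells of width $J\delta=dJ^\beta\eta$ gives
$$\sum_{\mathcal V'}\exp\Big\{-\frac{c\|P_{\mathcal V^*}-P_{\mathcal V'}\|_{op}^2}{(J\delta)^2}\Big\}\le q^s\sum_{l\ge1}(CldJ^\beta)^{rs}e^{-c(l-1)^2}\le q^s(CsdJ^\beta)^{rs}.$$
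This is at most $e^{CH}$, because $J=\kappa d^{1/(r-1)}$ and $s\log d\le s\log s+d$.

*Lines.* Fix $\mathcal V'$ and its family $\mathcal U$ of at most $Ch^{1-r}$ lines. Encode a candidate by recording, for each $j$, its line within angle $1/J$ of $\omega_j^*$ if there is one, and then the unordered set of its $k$ remaining lines. By (S6), $\ell^2$ is the sum of the squared recorded angles plus $k/J^2$. Hence the sum of $e^{-c'\ell^2/\delta^2}$ over these candidates is at most
$$\prod_{j=1}^d\Big(1+\sum_{u\in\mathcal U}e^{-c'\rho^2(\omega_j^*,u)/\delta^2}\Big)\cdot\sum_{k\le d}\frac{x^k}{k!},\qquad x=|\mathcal U|\,e^{-c'/(J\delta)^2}\le C(J\delta/h)^{r-1}.$$
Summing over shells of width $\delta$ bounds each factor of the product by $C(\delta/h)^{r-1}$. The last sum is at most $e^d\max(1,x/d)^d$. By (3), $\delta/h\le C\kappa^{\beta-1}$ and $x/d\le C\kappa^{\beta(r-1)}$. The expression is therefore at most $\exp\{Cd\log(e+\kappa)\}$. ∎

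### S3: Proofs of the main results

**Proof of Theorem 1.** *Step 1: signal and noise of one comparison.* Fix a candidate $\Omega'$. Put $\ell=\ell(\Omega^*,\Omega')$, $\rho_j=\min_l\rho(\omega_j^*,\omega_l')$ and
$$M=\Pi_{\Omega^*}-\Pi_{\Omega'},\qquad\bar g=\sum_j\sum_{T<k\le J}\theta_{jk}G_{k,\omega_j^*},\qquad z=\|M\bar g\| .$$
Then $\|M\|_{op}\le1$. Since $M\bar g=(I-\Pi_{\Omega'})\bar g$, also $\langle\bar g,M\bar g\rangle=z^2$. For $k\le J$, we have $\min(1,k^2\rho_j^2)\ge k^2\min(\rho_j,1/J)^2$. So (S1), Lemma 1(b), (S5) and (S6) give
$$z^2\ge c\nu^2\ell^2 .\tag{S10}$$
The two projections have equal rank. Lemma 1(a) and (b) therefore bound the Hilbert–Schmidt norm:
$$\|M\|_{HS}^2=2\|(I-\Pi_{\Omega'})\Pi_{\Omega^*}\|_{HS}^2\le C\sum_j\sum_{T<k\le J}\min(1,k^2\rho_j^2)\le CJ^3\ell^2 .\tag{S11}$$

*Step 2: error probability of one comparison.* We work conditionally on $\mathcal G$, on the event $\mathcal E$. The self-adjoint operator $M$ annihilates the terms of $g^\circ$ with degree outside $(T,J]$. The remaining terms differ from $\bar g$ by at most $Ca_n$ in norm, by Lemma 1(c) and (S4). After increasing $\bar b$ by $Ca_n$, Lemma 4 gives
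$$S(\Omega^*,\Omega')=\langle u_1,Mu_2\rangle+\langle Mu_1,\xi_2\rangle+\langle\xi_1,Mu_2\rangle+\langle\xi_1,M\xi_2\rangle ,$$
where the $u_a$ are $\mathcal G$-measurable and $\|u_a-\bar g\|\le\bar b$.

Suppose that $\ell>C\bar b/\nu$, with $C$ large enough that $z\ge8\bar b$. Then $\langle u_1,Mu_2\rangle\ge z^2-2z\bar b-\bar b^2\ge z^2/2$ and $\|Mu_a\|\le2z$. Each of the two linear terms is at most $-z^2/6$ with probability at most $e^{-cnz^2}$.

For the last term, let $\gamma$ be an independent standard Gaussian vector in the range of $M$. Apply Lemma 4 to $\xi_1$, write $e^{\|x\|^2/2}=Ee^{\langle\gamma,x\rangle}$, and then apply Lemma 4 to $\xi_2$. For $|t|\le cn$, this gives
$$Ee^{t\langle\xi_1,M\xi_2\rangle}\le Ee^{Ct^2\|M\xi_2\|^2/n}\le Ee^{Ct^2\|M\gamma\|^2/n^2}\le e^{Ct^2\|M\|_{HS}^2/n^2}.$$
The last term is thus at most $-z^2/6$ with probability at most $\exp\{-c\min(nz^2,n^2z^4/\|M\|_{HS}^2)\}$. With (S10)–(S11), we obtain
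$$P\{S(\Omega^*,\Omega')\le0\mid\mathcal G\}\le3e^{-c\ell^2/\delta^2}.$$

*Step 3: all comparisons.* A union bound and Lemma 5 give, on $\mathcal E$,
$$P\big[\operatorname{crit}(\Omega^*)>\max\{t\sqrt H\delta,\ C\bar b/\nu\}\mid\mathcal G\big]\le3e^{-ct^2H/2+CH}.$$
Hence $\operatorname{crit}(\Omega^*)=O_p(\epsilon_n)$. Since $S$ is antisymmetric,
$$\ell(\hat\Omega,\Omega^*)\le\max\{\operatorname{crit}(\hat\Omega),\operatorname{crit}(\Omega^*)\}=\operatorname{crit}(\Omega^*).$$
Together with (S7), this proves (i). Under the condition in (ii), $\ell(\hat\Omega,\Omega)<1/J$ with probability tending to one. No term of the loss is then truncated, which proves (ii).

*Step 4: selection.* Delete from $\Omega$ the rows whose terms in $\ell^2(\hat\Omega,\Omega)$ are truncated, and call the result $\Omega_1$. At most $J^2\ell^2(\hat\Omega,\Omega)=o_p(d)$ unit rows are deleted. With probability tending to one, the $r$th singular value of $\Omega_1$ is therefore at least $(c_0d/2)^{1/2}$, and
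$$(c_0d/2)^{1/2}\|P_{\mathcal V}-P_{\hat{\mathcal V}}\|_{op}\le\|\Omega_1(I-P_{\hat{\mathcal V}})\|_F\le\ell(\hat\Omega,\Omega).$$
The $k$th column of $P_{\mathcal V}$ has norm $|V_{[k]}|$. All these norms are thus estimated with uniform error $o_p(\lambda)$, which proves (iii). ∎

**Proof of Theorem 2.** Fix the law of the covariates given the factors. The covariates then carry no further information, so it suffices to consider the data $(f_i,Y_i)_{i\le n}$.

*Step 1: a prior on the components.* Let $J_0=\lfloor c_2\nu^{-1/(\beta-1)}\rfloor$. We first choose $c_2\le1$ small, and then choose $c_1\le1$ so small that $J_0/T$ exceeds any required constant. Then $J_0\le J\le CJ_0$ and $d\le J_0^{r-1}$. With independent standard Gaussian coefficients, put
$$\psi_j(t)=\varsigma\sum_{k=J_0+1}^{2J_0}\{\gamma_{jk}\cos(4\pi kt)+\gamma_{jk}'\sin(4\pi kt)\},\qquad\varsigma^2=\nu^2J_0^{-3}.$$
With probability at least $1-2de^{-cJ_0}\ge7/8$, we have $J_0\le\sum_k(\gamma_{jk}^2+\gamma_{jk}'^2)\le4J_0$ for all $j$. We check (C5) on this event.

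For small $c_2$, we have $\|\psi_j\|_{H^\beta[-4,4]}\le C\nu J_0^{\beta-1}\le L$ and $\|\psi_j'\|_\infty\le C\nu J_0^{1/2}\le L$. If $\beta\ge r$, we may also take $L_g^2\le Cd^2\nu^2J_0\le Cd\nu^2J_0^r\le L^2d$, because $r\le2\beta-2$.

Write $\|\cdot\|_2$ for the norm of $L^2[-1/2,1/2]$. Then $\|\psi_j'\|_2\ge4\nu$ and $\|\psi_j\|_2\le\|\psi_j'\|_2/J_0$. Let $P$ be the projection of $\psi_j'$ onto the polynomials of degree at most $T$, and let $\chi(t)=\cos^2(\pi t)$. Since $\psi_j'^2$ has period $1/2$, we have $\int\chi\psi_j'^2=\|\psi_j'\|_2^2/2$. A Legendre expansion gives $\|(1-4t^2)^{1/2}P'\|_2\le CT\|P\|_2$, and so $\|(\chi P)'\|_2\le CT\|\psi_j'\|_2$. Integration by parts now yields
$$\|\psi_j'-P\|_2\,\|\psi_j'\|_2\ge\int\chi\psi_j'^2+\int(\chi P)'\psi_j\ge\Big(\frac12-\frac{CT}{J_0}\Big)\|\psi_j'\|_2^2\ge\frac14\|\psi_j'\|_2^2 .$$
Thus (C5) holds.

*Step 2: divergences.* Identify $\mathbb R^r$ with the first $r$ coordinates. Choose $2\Delta$-separated unit vectors $\bar\omega_1,\dots,\bar\omega_d\in\mathbb R^r$, divided as equally as possible among the caps of radius $1/(4\sqrt r)$ around the $r$ coordinate vectors. This is possible for small $c_1$. Their matrix has $r$th singular value at least $\{d/(2r)\}^{1/2}-\{d/(16r)\}^{1/2}\ge c\sqrt d$.

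Call $\Omega$ *local* if it has unit rows, rank $r$, at most $s$ nonzero columns, and $|\omega_j-\bar\omega_j|\le1/(4J)$ for all $j$. Local matrices satisfy (C4) for small $c_1$. Any two of them satisfy $\ell(\Omega,\Omega')\ge\|\Omega-\Omega'\|_F$.

Let $\mathbb P_\Omega$ be the law of the data with the components drawn from the prior. We claim that, for local $\Omega$ and $\Omega'$,
$$\mathrm{KL}(\mathbb P_\Omega,\mathbb P_{\Omega'})\le C\|\Omega-\Omega'\|_F^2/\delta^2 .\tag{S12}$$
Convexity of the divergence and independence of the coefficients give a first bound,
$$\mathrm{KL}\le\frac{n\varsigma^2}{2\sigma^2}\sum_{j,k}E\big|e^{4\pi\mathrm ik\omega_j^{\mathsf T}f_1}-e^{4\pi\mathrm ik\omega_j'^{\mathsf T}f_1}\big|^2\le Cn\nu^2\|\Omega-\Omega'\|_F^2 .$$

For a second bound, condition on the factors. The response vector is then centered Gaussian with covariance $\Gamma_\Omega\succeq\sigma^2I$, where
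$$(\Gamma_\Omega)_{il}=\sigma^21_{\{i=l\}}+\varsigma^2\sum_{j,k}\cos\{4\pi k\,\omega_j^{\mathsf T}(f_i-f_l)\}.$$
The symmetrized divergence between two such laws is
$$\tfrac12\operatorname{tr}\{(\Gamma_\Omega-\Gamma_{\Omega'})\Gamma_{\Omega'}^{-1}(\Gamma_\Omega-\Gamma_{\Omega'})\Gamma_\Omega^{-1}\}\le\|\Gamma_\Omega-\Gamma_{\Omega'}\|_F^2/(2\sigma^4).$$
The diagonal entries cancel. Put $y=f_1-f_2$ and $\alpha_{jk}(u)=4\pi k\{\omega_j+u(\omega_j'-\omega_j)\}$. Differentiating along this path gives
$$\mathrm{KL}\le Cn^2\varsigma^4\int_0^1E\Big|\sum_{j,k}(\dot\alpha_{jk}^{\mathsf T}y)\,e^{\mathrm i\alpha_{jk}(u)^{\mathsf T}y}\Big|^2du .$$
Since $y\sim N(0,2\Sigma)$, we have $|E(a^{\mathsf T}y)(b^{\mathsf T}y)e^{\mathrm i\alpha^{\mathsf T}y}|\le C|a||b|e^{-c|\alpha|^2}$. Each $\alpha_{jk}(u)$ is within $2\pi$ of $4\pi k\bar\omega_j$, and these latter points are 1-separated in $\mathbb R^r$. Hence $\sum_{j',k'}e^{-c|\alpha_{jk}(u)-\alpha_{j'k'}(u)|^2}\le C$. By the Schur test, the integrand is at most $C\sum_{j,k}|\dot\alpha_{jk}|^2\le CJ_0^3\|\Omega-\Omega'\|_F^2$. Thus
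$$\mathrm{KL}\le Cn^2\nu^4J^{-3}\|\Omega-\Omega'\|_F^2 .$$
The smaller of the two bounds gives (S12).

*Step 3: packings.* We use two standard packings (see Massart, 2007, Lemmas 4.7 and 4.10). Let $0<t\le1/(12J)$.

First, $\{0,1,2,3\}^d$ contains $N\ge\max(4,e^{cd})$ words at mutual Hamming distance at least $d/4$. For each word, rotate $\bar\omega_j$ along a fixed great circle in $\mathbb R^r$ through $t$ times the $j$th letter.

Second, among the $(s-r)$-sparse unit vectors on the last $q-r$ coordinates, there is a $c$-separated set whose size $N$ satisfies $\log N\ge cs\log(eq/s)$. For each such vector $b$, put
$$\omega_j=\bar\omega_j+\bar\omega_{j1}\{(\cos t-1)\iota_1+b\sin t\},$$
where $\iota_1$ is the first coordinate vector. This is an isometric image of the base configuration, and $\sum_j\bar\omega_{j1}^2\asymp d$. We need this second family only when $N\ge4$, since otherwise $s\log(eq/s)\le Cd$.

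Both families consist of local matrices with $\|\Omega-\Omega'\|_F^2\asymp dt^2$ for distinct members. In each, take $t^2=c\min(\delta^2d^{-1}\log N,\ J^{-2})$, with $c$ so small that the right side of (S12) is at most $(\log N)/8$. By Fano's inequality, any test among the $N$ laws has average error at least $1-1/8-\log2/\log N\ge3/8$. Every estimator therefore has $\ell^2\ge cdt^2$ with average probability at least $3/8$. Removing the prior event of probability at most $1/8$ from Step 1 leaves probability at least $1/4$. Taking the better of the two families proves the theorem. ∎

**Proof of Corollary 1.** Here $T,J,L_g$ are bounded, $D\asymp\tau$, $H\asymp s\log q$ and $\delta^2\asymp1/n$. Since $\beta\ge2$, the left side of (5) is at most $C\tau^3b_n^2\log^{2r+2}n\le Cb_n^{1/2}\log^{2r+2}n\to0$. Also $\epsilon_n=O(b_n)$, so Theorem 1(ii) applies. ∎

**Proof of Corollary 2.** Here $T\asymp J\asymp d^{1/(r-1)}$ and $H\asymp d$. Hence $\delta^2$ has order (7), and
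$$(J\delta)^2\asymp J^{2\beta}/n+J^{4\beta+1}/n^2 .$$
This tends to zero exactly when (6) holds. If (6) fails, Theorem 2 shows, along a subsequence, that every estimator has $\ell^2/d\ge c\Delta^2$ with worst-case probability at least $1/4$.

If (6) holds, then $J\le\tau$ eventually and $D\asymp d\tau$. The quantities $d^2\tau/n$ and $d\tau^3/n$ are bounded by powers of $n$. Because $\beta\ge r$, their exponents are at most
$$\frac{4(r-1)}{4r+1}+\frac1{2r}-1\qquad\text{and}\qquad\frac{2(r-1)}{4r+1}+\frac3{2r}-1 .$$
Both are negative for every $r\ge2$, so (5) holds. Moreover $(d\tau^{-2\beta}+L_g^2e_n^2)/\nu^2\le Cd/(n\nu^2)$, so $\epsilon_n^2\asymp d\delta^2$. Theorems 1 and 2 now give matching bounds. ∎
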